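# Selecting causes with a single conditional independence test: a proof without case distinctions

Claude

*Autonomous unpublished manuscript*

## Abstract

Mastakouri, Schölkopf and Janzing proved a criterion for causal feature selection with hidden variables. Assume the Markov condition and faithfulness for a directed acyclic graph, and let $P$ be a direct or indirect cause of a candidate $M$. If a target $R$ is dependent on $M$, and independent of $P$ given $M$, then $M$ is a cause of $R$. Their proof distinguishes five ways in which two paths can overlap. We give a direct proof of the full theorem in two short paragraphs, with no cases. Apart from the definition of d-separation, it uses only that two nodes of a connected graph are joined by a path. Their assumptions on time order and i.i.d. sampling are not needed.

## 1 Introduction

A dependence between a feature $M$ and a target $R$ may come from a causal influence of $M$ or from a common cause, which need not be observed. Mastakouri, Schölkopf and Janzing [1] showed that a known cause $P$ of $M$ can exclude the second explanation. Under the Markov condition and faithfulness, the independence $P \perp\!\!\!\perp R \mid M$ suffices. They applied this to EEG recordings, where $P$ and $M$ are successive states of one brain feature.

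The intuition in [1] is that a confounding path would make $M$ a collider between $P$ and $R$. The difficulty is that the confounding path may intersect the path from $P$ to $M$, so that joining the two need not give a path. The proof in [1] treats five configurations separately. A later proof for time series [2] has two cases for this step, but assumes that $P \to M$ is a single edge. Alternatively, one can join the paths into a walk and invoke the lemma that an open walk can be shortened to an open path [3, Remark 2.1.5]. The case analysis then moves into the proof of that lemma (see, e.g., [4]).

The criterion is also a close relative of Cooper's Local Causal Discovery (LCD) [5] and of the first rule of Entner, Hoyer and Spirtes [6]. A short proof of LCD [7, Appendix B] rests on the minimal independence lemma of Claassen and Heskes [8]. It starts from a dependence between $P$ and $R$, which is not among the hypotheses here.

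Our observation is that the intersections never have to be examined. We take the union of the two paths and let $r$ be *any* path from $P$ to $R$ inside it. All colliders of $r$ are automatically ancestors of $M$. So $M$ can block $r$ only through an edge that leaves $M$, and this edge starts the desired causal path.

## 2 Methods

### 2.1 Definitions and notations

Let $G$ be a directed acyclic graph (DAG) whose nodes are all the variables, observed and hidden. A *path* is a sequence of distinct nodes in which consecutive nodes are joined by an edge of either orientation. An inner node of a path is a *collider* if both of its edges on the path point into it, and a *non-collider* otherwise.

We write $A \dashrightarrow B$ if $G$ has a directed path from $A$ to $B$. When only observed variables are drawn, a stretch of this path through hidden nodes appears as a direct link. We call $A$ an *ancestor* of $B$ if $A \dashrightarrow B$ or $A = B$.

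We need d-separation [9] only for conditioning sets with at most one node. The empty set *blocks* exactly the paths that contain a collider. A node $M$ *blocks* a path between two other nodes if

- **(i)** $M$ is a non-collider on the path, or
- **(ii)** some collider on the path is not an ancestor of $M$.

A path that is not blocked is *open*. Two nodes are *d-separated* by a set if it blocks every path between them.

### 2.2 Formal problem description

The observed variables are the candidates $M^i$, their earlier states $P^i$ for $i = 1,\dots,n$, and the target $R$, all distinct nodes of $G$. The assumptions of [1] are the following.

**Assumption (1).** *Causal Markov condition, in its global form: d-separation in $G$ implies conditional independence.*

**Assumption (2).** *Faithfulness: conditional independence implies d-separation in $G$.*

**Assumption (3).** *No directed path runs against the time order $P$, $M$, $R$.*

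**Assumption (4).** *$P^i \dashrightarrow M^i$ for every $i$.*

**Assumption (5).** *The samples of $(R, M^i, P^i)$ are i.i.d.*

The theorem of [1] assumes all five. We use three of them.

**Theorem.** *Under Assumptions 1, 2 and 4, if*

$$M^i \not\perp\!\!\!\perp R \quad (1) \qquad\text{and}\qquad P^i \perp\!\!\!\perp R \mid M^i, \quad (2)$$

*then $M^i \dashrightarrow R$.*

*Proof.* We drop the index $i$. Assumption 4 gives a directed path $p$ from $P$ to $M$. Condition (1) and the Markov condition give a collider-free path $q$ from $M$ to $R$. The graph formed by the edges of $p$ and $q$ is connected, so it contains a path $r$ from $P$ to $R$. By condition (2) and faithfulness, $M$ blocks $r$.

No two edges of $q$ point into the same node, so every collider of $r$ lies on $p$ and is an ancestor of $M$. Hence $r$ is blocked by (i), and so it contains an edge pointing out of $M$. This edge is not on $p$, which ends at $M$, so it is the first edge of $q$. Since $q$ has no collider, all its later edges point in the same direction. Thus $q$ is a directed path from $M$ to $R$. $\square$

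Note that the proof allows $p$ and $q$ to share any nodes and edges, and allows any of their inner nodes to be hidden. Assumption 5 concerns only the testing of (1) and (2) from data. Assumption 3 serves in [1] to exclude $R \dashrightarrow M$. Here the orientation of $q$ is part of the conclusion.

## 3 Results

### 3.1 Absence of confounding paths

The proof applies to every collider-free path $q$, so it also gives the following statement. Analogous conclusions are known for LCD [7] and for time series [2].

**Corollary.** *Under the hypotheses of the Theorem, every collider-free path between $M^i$ and $R$ is directed from $M^i$ to $R$. In particular, there is no confounding path $M^i \dashleftarrow C \dashrightarrow R$, with $C$ observed or hidden.*

### 3.2 A graph with overlapping paths

As an illustration, take

$$p:\ P \to X \to Y \to M, \qquad q:\ M \leftarrow X \leftarrow C \to Y \to R.$$

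Following $p$ and then $q$ visits both $X$ and $Y$ twice. The union contains three paths from $P$ to $R$:

| Path $r$ | Colliders |
|---|---|
| $P \to X \to Y \to R$ | none |
| $P \to X \leftarrow C \to Y \to R$ | $X$ |
| $P \to X \to M \leftarrow Y \to R$ | $M$ |

Every collider lies on $p$, and no edge leaves $M$. All three paths are therefore open given $M$, and under faithfulness condition (2) rejects this non-causal candidate. The proof does not need to know which of the three it was handed.

## 4 Discussion

**Comparison with the original proof.** The argument in [1] proceeds by contradiction and writes $q$ as a fork with top node $C$. It then asks whether $p$ meets $q$ only in $M$, in $P$, in $C$, between $C$ and $R$, or between $C$ and $M$, and exhibits an open path in each case. One observation replaces all five cases: in the union, two arrows can point into the same node only on $p$. This is a property of the set of edges, so every path made of these edges inherits it. Neither the node $C$ nor a meeting point has to be named.

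**Comparison with general d-separation lemmas.** Other short derivations rely on a general result.

- *Walks.* If $q$ points into $M$, the concatenation of $p$ and $q$ is an open walk. To contradict d-separation as defined in [1], one must turn this walk into an open path. The usual proof removes loops one at a time and checks whether the repeated node was, and becomes, a collider [4]. The lemmas on joining open paths in [10] play the same role.
- *Moral graphs.* One can instead exhibit a connection in the moralized ancestral graph. This uses the theorem that separation in that graph is equivalent to d-separation [11].
- *Minimal independence.* The LCD route [7] uses the lemma of [8], and in the present setting it also needs a separate derivation of $P \not\perp\!\!\!\perp R$.

The proof in Section 2.2 needs none of these results. The path $r$ comes from ordinary connectivity, with the directions of the edges ignored.

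**Origin of the ideas.** The theorem, and the idea of confronting $p$ with a collider-free path $q$, are due to [1]. It is standard that a collider-free path which starts with an outgoing edge is directed. Reducing d-connection to undirected connectivity is in the spirit of moralization [11], although we build no auxiliary edges.

**Contribution.** We prove the theorem of [1] at full strength, assuming only the Markov condition, faithfulness and $P^i \dashrightarrow M^i$. The simplification lies in taking an arbitrary path in the union of $p$ and $q$, which removes the case analysis and needs no lemma in its place.
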